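# Metric Min Sum Clustering with Penalties: A Simple Approximation Scheme for a Fixed Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

In clustering with penalties, an object that fits no cluster may be discarded at a price. Given a finite set $V$ with distances $w$ and penalties $p$, the PENALIZED $k$-MIN-SUM PROBLEM asks for $k$ disjoint clusters that minimize the sum of the distances inside the clusters plus the penalties of the discarded points.

Hassin and Or gave a randomized approximation scheme for the case where $k=1$, $w$ is a metric, and the ratio of the largest to the smallest penalty is bounded. We give a short proof of their theorem whose only outside tool is linear programming. Our scheme is deterministic and allows arbitrary nonnegative penalties. The same argument gives a deterministic approximation scheme for the metric problem with any fixed $k$.

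**Keywords:** Min sum clustering; outliers; approximation scheme; linear programming

## 1 Introduction

### 1.1 Clustering with penalties

A handful of remote points can dominate the cost of a clustering. Penalties limit their effect, since no point needs to contribute more than the price of discarding it.

Let $V$ be a set of $n$ vertices, with nonnegative integer weights $w(u,v)$ and nonnegative integer penalties $p_v$. Throughout the paper $w$ is a *metric*: it is symmetric, $w(v,v)=0$, and the triangle inequality holds. Distinct vertices may be at distance zero. For $S\subseteq V$ write $w(S)=\sum_{\{u,v\}\subseteq S}w(u,v)$ and $p(S)=\sum_{v\in S}p_v$.

The problem $k$PMS is to split $V$ into clusters $C_1,\dots,C_k$ and a set $P$ of outliers, any of which may be empty, so that $\sum_i w(C_i)+p(P)$ is minimum. The case $k=1$ is called PMS. Its objective is
$$\mathrm{cost}(C)=w(C)+p(V\setminus C).$$

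### 1.2 Related work

Hassin and Or [7] showed that metric PMS is NP-hard even with equal penalties. Their main theorem is a randomized polynomial time approximation scheme (PTAS) for metric PMS with a bounded penalty ratio. They prove it for equal penalties and outline the extension [7, Theorem 4.12 and Remark 4.13]. The proof has three cases, depending on the size of the optimal cluster, and each has its own algorithm. The hardest case combines nonuniform sampling, concentration bounds and a hybrid argument over a random partition. We know of no later proof of the theorem. For metric $k$PMS with fixed $k$ they obtain a 2-approximation, extending Guttmann-Beck and Hassin [6].

Without penalties, the metric problem has approximation schemes due to Indyk [9] for $k=2$, and to Fernandez de la Vega, Karpinski, Kenyon and Rabani [5] for fixed $k$. Karthik, Lee, Rabani, Schwiegelshohn and Zhou [10] recently reduced the time to $n^{1+o(1)}$ for fixed $k$ and accuracy. These schemes handle well separated clusters directly and call a maximum cut scheme for the others. Banerjee, Ostrovsky and Rabani [2] give a bicriteria constant factor approximation when the number of outliers is prescribed.

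Several of our tools come from earlier work.

- Guessing a sample of the optimum in order to turn a quadratic program into a linear one is the method of Arora, Karger and Karpinski [1]. Fernandez de la Vega, Karpinski and Kenyon [4] applied it to metric partitioning. Barman [3] also minimizes the deviation from a guessed sample average by a convex program.
- Sampling a *difference* of two distances, which the triangle inequality keeps bounded, is the idea behind Indyk's algorithm for the 1-median problem [8].
- Representing a cluster by a central vertex is standard [5, 6, 7]. The observation that a clustered vertex's total distance to its optimal cluster is at most its penalty is used in [7].
- Our rounding is the usual method of conditional expectations.

### 1.3 Our contribution

We prove that for every $\epsilon>0$, metric PMS with arbitrary nonnegative penalties can be approximated within $1+\epsilon$, deterministically, by solving at most $n^{\lceil 1/\epsilon^2\rceil+2}$ linear programs (Theorem 2.5). This contains the main theorem of [7], whose algorithm enumerates $n^{O(1/\epsilon^4)}$ guesses.

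There is one algorithm for all cluster sizes, and the only probabilistic estimate is the variance of an average. The simplification comes from matching two bounds. The sampling error at a vertex is at most proportional to its distance from a center of the optimal cluster (Lemma 2.3). Once we discard the vertices that are too far from this center for their own penalty, the remaining distances can be charged to the optimum (Lemma 2.4).

Section 2 contains the complete proof. Section 2.1, which is not needed for the theorem of [7], extends it to a PTAS for metric $k$PMS with fixed $k$. The only result we use without proof is that a linear program with rational data can be solved in time polynomial in its encoding length [11].

## 2 PTAS for metric $w$ and arbitrary penalties

We use the following notation, for $v\in V$, $S\subseteq V$ and $x\in[0,1]^V$:

- $C^*$ is an optimal cluster, opt is its cost, and apx is the cost of the returned solution.
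- $\mathbf 1_S$ is the indicator vector of $S$, and $a^+=\max\{a,0\}$.
- $w(v,S)=\sum_{u\in S}w(v,u)$ and $w(v,x)=\sum_{u\in V}w(v,u)x_u$.
- $Q(x)=\frac12\sum_{v\in V}x_v\,w(v,x)$ and $\pi(x)=\sum_{v\in V}p_v(1-x_v)$.

Thus $Q(\mathbf 1_S)=w(S)$ and $\pi(\mathbf 1_S)=p(V\setminus S)$.

Fractional vectors can be rounded at no loss, so the only obstacle to minimizing $Q+\pi$ is that $Q$ is not convex. We replace $Q$ by a convex upper bound which, for a suitable guess, is almost exact at the optimum.

The bound depends on a size $l\ge1$, a center $z\in V$, a set $U\subseteq V$ of candidates, and a sample $T=(u_1,\dots,u_t)\in V^t$. Its domain is
$$X=\Big\{x\in[0,1]^V:\ \sum_{v\in V}x_v=l,\quad x_v=0\text{ for }v\notin U\Big\}.$$
We estimate $w(v,x)-w(z,x)$ by a constant $e_v$, and denote the error by $r_v(x)$:
$$e_v=\frac lt\sum_{i=1}^t\big[w(v,u_i)-w(z,u_i)\big],\qquad r_v(x)=w(v,x)-w(z,x)-e_v .$$
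The upper bound is
$$H(x)=\frac l2\,w(z,x)+\frac12\sum_{v\in U}\big[e_vx_v+r_v(x)^+\big].\tag{1}$$
Since each $r_v$ is affine, minimizing $H+\pi$ over $X$ is a linear program: replace $r_v(x)^+$ by a variable $s_v$ subject to $s_v\ge0$ and $s_v\ge r_v(x)$. Algorithm SL (sample and linearize) is shown in Figure 1.

> **SL**
>
> **input** $V,w,p,\epsilon$.
> **output** A cluster.
>
> **begin**
> $t:=\lceil1/\epsilon^2\rceil$, $\ \mathcal C:=\{\emptyset\}$.
> **for** every $l\in\{1,\dots,n\}$, $z\in V$ and $T\in V^t$
> $\quad U:=\{v\in V:\ l\,w(v,z)\le 2p_v\}$.
> $\quad$**if** $|U|\ge l$ **then**
> $\qquad x:=$ a minimizer of $H+\pi$ over $X$. [*Linear program.*]
> $\qquad$Round $x$ to a cluster and add it to $\mathcal C$. [*Lemma 2.1.*]
> $\quad$**end if**
> **end for**
> **return** a cheapest cluster in $\mathcal C$.
> **end** SL

Figure 1: Algorithm SL

**Lemma 2.1** *Given a rational $x\in[0,1]^V$, a set $C$ with $\mathrm{cost}(C)\le Q(x)+\pi(x)$ can be found in polynomial time.*

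**Proof:** Since $w(v,v)=0$, the function $Q+\pi$ is affine in each coordinate when the others are fixed. Set the coordinates in turn to $0$ or $1$, whichever gives the smaller value. The value never increases, and we end at some $\mathbf 1_C$. ∎

The rounded set need not have size $l$. This is harmless, since PMS has no size constraint.

**Lemma 2.2** *For all $l,z,U,T$ and every $x\in X$,*
$$0\le H(x)-Q(x)\le\frac12\sum_{v\in U}|r_v(x)|.$$

**Proof:** Substituting $w(v,x)=w(z,x)+e_v+r_v(x)$ in the definition of $Q$, and using $x\in X$, we get
$$Q(x)=\frac l2\,w(z,x)+\frac12\sum_{v\in U}\big[e_vx_v+x_vr_v(x)\big].$$
By (1), $H(x)-Q(x)=\frac12\sum_{v\in U}\big[r_v(x)^+-x_vr_v(x)\big]$. The bracket equals $(1-x_v)|r_v(x)|$ when $r_v(x)\ge0$, and $x_v|r_v(x)|$ otherwise. ∎

**Lemma 2.3** *Let $z\in V$, $S\subseteq U\subseteq V$ and $l=|S|\ge1$. There is a sample $T\in S^t$ for which*
$$H(\mathbf 1_S)\le w(S)+\frac{l\,w(z,U)}{2\sqrt t}.$$

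**Proof:** Draw $u_1,\dots,u_t$ independently and uniformly from $S$, and fix $v\in U$. Then $e_v$ is the average of the $t$ independent variables $l\,[w(v,u_i)-w(z,u_i)]$. Each has mean $w(v,S)-w(z,S)$ and, by the triangle inequality, absolute value at most $l\,w(v,z)$. Hence $r_v(\mathbf 1_S)=E[e_v]-e_v$, and
$$E\big[|r_v(\mathbf 1_S)|\big]\le\sqrt{\mathrm{Var}(e_v)}\le\frac{l\,w(v,z)}{\sqrt t}.$$
Summing over $v\in U$ shows that some $T$ satisfies $\sum_{v\in U}|r_v(\mathbf 1_S)|\le l\,w(z,U)/\sqrt t$. Apply Lemma 2.2 to $\mathbf 1_S\in X$. ∎

Call $z\in S$ a *median* of $S$ if it minimizes $w(z,S)$ among the vertices of $S$. For a median $z$ and every $v\in S$,
$$|S|\,w(v,z)\le w(v,S)+w(z,S)\le2w(v,S),\tag{2}$$
where the first step sums $w(v,z)\le w(v,u)+w(z,u)$ over $u\in S$. Also,
$$|S|\,w(z,S)\le\sum_{v\in S}w(v,S)=2w(S).\tag{3}$$

**Lemma 2.4** *Let $l=|C^*|\ge1$, let $z$ be a median of $C^*$, and let $U=\{v\in V: l\,w(v,z)\le2p_v\}$. Then $C^*\subseteq U$ and $l\,w(z,U)\le2\,\mathrm{opt}$.*

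**Proof:** Every $v\in C^*$ has $w(v,C^*)\le p_v$, or else discarding $v$ would lower the cost. So (2) gives $C^*\subseteq U$. By (3) and the definition of $U$,
$$l\,w(z,U)=l\,w(z,C^*)+l\,w(z,U\setminus C^*)\le2w(C^*)+2p(U\setminus C^*)\le2\,\mathrm{opt}.\qquad∎$$

**Theorem 2.5** *For metric PMS with arbitrary nonnegative penalties and every $\epsilon>0$, Algorithm SL solves at most $n^{\lceil1/\epsilon^2\rceil+2}$ linear programs and achieves $\mathrm{apx}\le(1+\epsilon)\mathrm{opt}$. In particular, it is a deterministic PTAS.*

**Proof:** There are $n^{t+2}$ iterations. Each solves at most one linear program, with $O(n)$ variables and constraints and coefficients of polynomial length. The running time is therefore polynomial for fixed $\epsilon$.

Since $\emptyset\in\mathcal C$, we may assume $C^*\neq\emptyset$. Consider the iteration in which $l$, $z$ and $U$ are as in Lemma 2.4, and $T$ is given by Lemma 2.3 for $S=C^*$. Let $x$ be the vector computed there. As $\mathbf 1_{C^*}\in X$,
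$$\begin{aligned}
\mathrm{apx}&\le Q(x)+\pi(x)&&\text{(Lemma 2.1)}\\
&\le H(x)+\pi(x)&&\text{(Lemma 2.2)}\\
&\le H(\mathbf 1_{C^*})+\pi(\mathbf 1_{C^*})&&\text{(choice of }x)\\
&\le\mathrm{opt}+\frac{l\,w(z,U)}{2\sqrt t}&&\text{(Lemma 2.3)}\\
&\le\Big(1+\frac1{\sqrt t}\Big)\mathrm{opt}\ \le\ (1+\epsilon)\mathrm{opt}&&\text{(Lemma 2.4).}\qquad∎
\end{aligned}$$

### 2.1 PTAS for metric $k$PMS with fixed $k$

With several clusters we use one bound $H$ for each cluster. A vertex can now leave its cluster by joining another one, so in the definition of the candidates we replace its penalty by a bound on the price of its cheapest placement.

If $n<k$, singletons give a solution of cost zero. Otherwise fix an optimal solution $(C_1^*,\dots,C_k^*,P^*)$ with no empty cluster. One exists because moving a vertex into an empty cluster never raises the cost. Let $l_i=|C_i^*|$, and let $z_i$ be a median of $C_i^*$.

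Let $B$ consist of $0$ and the numbers $1,2,4,\dots$ that are at most $2w(V)$. As $w$ is integral, there are $b_i\in B$ with
$$w(z_i,C_i^*)\le b_i\le2w(z_i,C_i^*).$$
Define
$$q_v=\min\Big\{p_v,\ \min_{1\le j\le k}\big[l_j\,w(v,z_j)+b_j\big]\Big\},\qquad U_i=\{v\in V:\ l_i\,w(v,z_i)\le2q_v\}.\tag{4}$$

**Lemma 2.6** *For every $i$, $C_i^*\subseteq U_i$ and $l_i\,w(z_i,U_i)\le12\,\mathrm{opt}$.*

**Proof:** Let $v\in C_i^*$. Neither discarding $v$ nor moving it lowers the cost. Hence $w(v,C_i^*)\le p_v$ and, for every $j$,
$$w(v,C_i^*)\le w(v,C_j^*)\le l_j\,w(v,z_j)+w(z_j,C_j^*)\le l_j\,w(v,z_j)+b_j.$$
So $w(v,C_i^*)\le q_v$, and (2) gives $v\in U_i$.

Next, bound $q_v$ by $p_v$ on $P^*$, and by $l_j\,w(v,z_j)+b_j$ on $C_j^*$. Using (3),
$$\sum_{v\in V}q_v\le p(P^*)+3\sum_{j=1}^k l_j\,w(z_j,C_j^*)\le p(P^*)+6\sum_{j=1}^kw(C_j^*)\le6\,\mathrm{opt}.$$
Finally, $l_i\,w(z_i,U_i)\le2\sum_{v\in V}q_v$ by (4). ∎

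**Theorem 2.7** *For every fixed $k$, metric $k$PMS with arbitrary nonnegative penalties has a deterministic PTAS.*

**Proof:** Let $t=\lceil36k^2/\epsilon^2\rceil$. Enumerate all $l_i\in\{1,\dots,n\}$, $z_i\in V$, $b_i\in B$ and $T_i\in V^t$, for $i=1,\dots,k$. There are $(n^{t+2}|B|)^k$ guesses, which is polynomial in the input length for fixed $k$ and $\epsilon$. For each guess define $U_i$ by (4), and let $X_i$ and $H_i$ be the domain and the bound determined by $l_i,z_i,U_i,T_i$. Solve the following linear program, skipping the guess if it is infeasible:
$$\begin{array}{lll}
\text{Minimize}&\sum_{i=1}^kH_i(x^i)+\pi\big(\sum_{i=1}^kx^i\big)\\[2pt]
\text{subject to}&x^i\in X_i&i=1,\dots,k,\\[2pt]
&\sum_{i=1}^kx^i_v\le1&v\in V.
\end{array}$$

By Lemma 2.2, at the computed solution the function $F=\sum_iQ(x^i)+\pi(\sum_ix^i)$ is at most the value of the program. For each $v$, $F$ is affine in the block $(x_v^1,\dots,x_v^k)$, which lies in the simplex $\{y\ge0:\sum_iy_i\le1\}$. Move each block in turn to the best of the $k+1$ corners of this simplex. This does not increase $F$, and it produces a clustering whose cost is the final value of $F$. Return the cheapest clustering found.

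Consider the guess in which $l_i,z_i,b_i$ come from the optimal solution, and $T_i$ is given by Lemma 2.3 for $C_i^*\subseteq U_i$. The vectors $x^i=\mathbf 1_{C_i^*}$ are feasible, so Lemmas 2.3 and 2.6 give
$$\mathrm{apx}\le\mathrm{opt}+\sum_{i=1}^k\frac{l_i\,w(z_i,U_i)}{2\sqrt t}\le\Big(1+\frac{6k}{\sqrt t}\Big)\mathrm{opt}\le(1+\epsilon)\mathrm{opt}.\qquad∎$$
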